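# Spectral Limits on the Topology Preserved by Magnitude Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

The zeroth-order persistent homology of a network layer is carried by its maximum spanning tree (MST). Balwani and Krzyston (2022) bound from below the expected fraction of this tree that survives when magnitude pruning keeps as many weights as the tree has edges. For an $n\times n$ layer their bound tends to $1/6$, but its proof assumes a uniformly random ordering of the weights, which training destroys. We determine the optimal bounds under orthogonal invariance, a symmetry that gradient descent preserves in deep linear networks and in attention layers. The overlap is then asymptotically an explicit function of the singular values. It stays away from zero exactly when the stable rank exceeds $2\log n$ by a constant factor and the participation rank is at least of order $\log^2 n$. Its largest expected value tends to $0.8381\ldots$, and its smallest is $\Theta(n^{-1/4}(\log n)^{-3/8})$, attained by trained networks. The largest compression ratio that guarantees half of the tree is $e^{\Theta(\sqrt{\log n})}$, whereas the topologically critical ratio is about $n/2$.

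## 1. Introduction

Magnitude pruning is a standard way to compress a trained network, so it is natural to ask what structure it retains. Neural persistence (Rieck et al., 2019) suggests one answer. As the weights of a layer are inserted in decreasing order of magnitude, its components merge along the edges of an MST. A mask that keeps most of these edges keeps most of the zeroth persistence diagram.

Whether magnitude pruning produces such a mask depends on where the large weights sit. If they crowd onto a few neurons, most of them close cycles and the other neurons are cut off. We show when this happens and how severe it can be.

### 1.1 Related Work

Balwani and Krzyston (2022) introduced the overlap problem. For a square layer, their bound on the expected overlap is
$$\frac1{2n-1}\sum_{i=0}^{n}\frac{(n-i)^2}{n^2-i}=\frac16+o(1).$$
Their argument places each successive weight uniformly among the unused positions. In that model the true limit, $0.8381\ldots$, follows from the classical count of components in a random graph of mean degree two (cf. Erdős and Rényi, 1960). Their trained layers show overlaps of about $0.4$.

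Girrbach et al. (2023) bound neural persistence by row and column maxima, and identify the spatial concentration of large weights as one of its drivers. Tian et al. (2023) observe that very sparse unstructured masks become partly structured. Pontlevy and De Vico Fallani (2026) find roughly lognormal degrees among the strongest connections of trained networks, and leave an analytical treatment open. Pham et al. (2026) study graphon limits of masks at initialization.

Our proofs pass through graphs of thresholded anisotropic Gaussian inner products (Eldan and Mikulincer, 2016). Fernandez and Zhu (2026) and Mao and Muthukumar (2026) show that fluctuating norms distort the degrees of such graphs, and correct for this when recovering the latent geometry. We also use the branching processes of inhomogeneous random graphs (Bollobás et al., 2007). To our knowledge, no earlier work determines the overlap for the dependent weights produced by training.

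### 1.2 Contributions

- An asymptotic formula for the overlap, uniform over all spectra, with a sharp criterion for its collapse.
- The optimal lower bound on the expected overlap up to a constant factor, and the asymptotically optimal upper bound.
- The exact asymptotic trade-off between compression and guaranteed overlap.
- Trained networks that attain the lower bounds, so that no constant bound survives training in general.

## 2. Background & Notation

Throughout, $L=\log n$. The variables $\gamma,\gamma'$ are independent standard normals, and $\Psi(y)=\mathbb P(|\gamma|>y)$. The vectors $g,h$ are independent with law $\nu=N(0,I_n)$.

### 2.1 Magnitude Pruning & the MST

A layer $W\in\mathbb R^{n\times n}$ weights the complete bipartite graph on its rows and columns by $|W_{ij}|$. Ties are broken in a fixed order. The MST has $\alpha=2n-1$ edges, and the *topologically critical compression ratio* is $\eta_\tau=n^2/\alpha$.

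Let $X_\eta$ be the fraction of MST edges that lie among the $\lfloor n^2/\eta\rfloor$ largest weights. The *overlap* is $X=X_{\eta_\tau}$.

By Kruskal's algorithm, the number of MST edges in an initial segment $E$ of the weight order is
$$\operatorname{rk}E=2n-\#\{\text{components of }E\}=\sum_v\Big(1-\frac1{|C_v|}\Big),\tag{1}$$
where $C_v$ is the component of $v$. This is at least the number of non-isolated rows and at most the number of non-isolated vertices. Every threshold graph $G_t=\{ij:|W_{ij}|>t\}$ is an initial segment.

### 2.2 Invariant Layers

A random nonzero layer is *invariant* if $PWQ^\top$ has the law of $W$ for all orthogonal $P,Q$. Its singular values $\sigma_1\ge\dots\ge\sigma_n$ may have any distribution. Put
$$\lambda_k=\frac{\sigma_k^2}{\sum_l\sigma_l^2},\qquad a_k=2L\lambda_k,\qquad D=\operatorname{diag}(\sqrt{a_k}).$$
The *stable rank* is $\operatorname{sr}=1/\lambda_1$, and the *participation rank* is $\operatorname{pr}=1/\sum_k\lambda_k^2$.

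## 3. A Spectral Perspective on Magnitude-Based Pruning

### 3.1 Invariance & Training

The following standard observation is the reason for studying invariant layers.

**Proposition 3.1.** *Suppose $O(n)\times O(n)$ acts orthogonally on the parameters of a network, preserves the network function and the law of the initialization, and acts on one layer by $W\mapsto PWQ^\top$. Then, on any dataset, that layer remains invariant under gradient flow or stochastic gradient descent, with or without momentum and weight decay.*

*Proof.* Every minibatch loss is invariant, so its gradient is equivariant. Hence the whole trajectory is an equivariant function of the initialization. ∎

With centered i.i.d. Gaussian initialization of each matrix, this covers two families.

- **Hidden-to-hidden layers of deep linear networks.** The neighboring layers absorb $P$ and $Q$.
- **Attention matrices of single-head transformers** with learned token and position embeddings, gain-free RMS normalization, and any MLP activation. One factor rotates the residual stream, as in Ashkboos et al. (2024). The other rotates the query–key space or the value space.

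Our results formalize the following picture.

> *At the critical compression ratio, a relative change of order $1/\log n$ in the norm of a neuron changes its number of surviving weights by a constant factor. A small amount of low-rank structure is therefore enough to move almost all surviving weights onto a vanishing fraction of the neurons.*

### 3.2 The MST–MP Fraction of Overlap

**Definition 3.2.** If $a_1<1$, let
$$\mu(x)=2\prod_k\sqrt{1-a_k}\;e^{a_kx_k^2/2},\qquad x\in\mathbb R^n.$$
Let $T$ be the following random tree. The root has type $g$. A vertex of type $x$ has $\operatorname{Poisson}(\mu(x))$ children, with independent types of law $N(Dx,I_n)$. With $1/\infty=0$, define
$$F(a)=1-\mathbb E\frac1{|T|},\qquad H(a)=\prod_k\Big(1-\frac{a_k^2}{(2-a_k)^2}\Big)^{1/4}.$$
If $a_1\ge1$, set $F(a)=H(a)=0$.

**Theorem 3.3.** *Uniformly over invariant $n\times n$ layers, $\mathbb E|X-F(a)|\to0$ as $n\to\infty$.*

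*Proof.* In Appendices A.2 and A.3. ∎

Let $p_0=0.7968\ldots$ be the positive solution of $p=1-e^{-2p}$, and put $F_0=1-p_0(1-p_0)\approx0.8381$.

**Theorem 3.4.** *For every spectrum,*
$$\tfrac15H^2\le F\le\min\Big\{\sqrt2\,H,\;F_0-\tfrac14(1-H)^2\Big\}.$$
*Moreover, $F\to F_0$ along any sequence of spectra with $H\to1$.*

*Proof.* In Appendix A.4. ∎

**Corollary 3.5.** *The supremum of $\mathbb EX$ over invariant layers tends to $F_0$. For a sequence of invariant layers with deterministic spectra:*

1. *$\liminf\mathbb EX>0$ if and only if $\liminf\dfrac{\operatorname{sr}}{2\log n}>1$ and $\liminf\dfrac{\operatorname{pr}}{\log^2n}>0$.*
2. *$\mathbb EX\to F_0$ if and only if $\operatorname{pr}/\log^2n\to\infty$.*

*Proof.* We have $a_1=2L/\operatorname{sr}$ and $\|a\|^2=\sum_k a_k^2=4L^2/\operatorname{pr}$. The product $H$ stays away from $0$ exactly when $\limsup a_1<1$ and $\|a\|$ is bounded. It tends to $1$ exactly when $\|a\|\to0$, as it does for orthogonal layers. Apply Theorems 3.3 and 3.4. ∎

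### 3.3 The Optimal Lower Bound

**Theorem 3.6.** *There are absolute constants $c,C>0$ such that, for all large $n$, every invariant layer satisfies*
$$\mathbb EX\ge c\,n^{-1/4}(\log n)^{-3/8},$$
*and every invariant layer of rank one satisfies $\mathbb EX\le C\,n^{-1/4}(\log n)^{-3/8}$.*

*Proof.* In Appendix A.5. ∎

### 3.4 The Achievable Compression Ratio

A mask chosen to contain the MST reaches the ratio $\eta_\tau\sim n/2$ without topological loss. To guarantee even a fixed fraction of the MST, magnitude pruning must keep $n^{2-o(1)}$ weights.

**Theorem 3.7.** *Fix $z>0$ and let $\eta=\exp(z\sqrt{2\log n})$. The infimum of $\mathbb EX_\eta$ over invariant layers tends to $\Psi(z)$, and rank-one layers attain this limit.*

*Proof.* In Appendix A.6. ∎

For instance, half of the tree corresponds to $\log\eta\approx0.954\sqrt{\log n}$.

## 4. Examples & Results

### 4.1 Trained Networks Attain the Lower Bounds

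Train a linear network with at least three layers, hidden width $n$ and $k$ outputs. Use gradient flow from Gaussian initialization on the squared loss with weight decay. Assume the objective is not minimized at the origin.

The objective is a coercive polynomial, so the flow converges to a stationary point by Łojasiewicz's theorem. At that point a hidden-to-hidden layer $W$ is a multiple of the gradient of the data loss. This gradient factors through the output layer, so $W$ has rank at most $k$.

The event $W\ne0$ is invariant. It has positive probability, because it occurs whenever the objective starts below its value at the origin. Conditioned on this event, $W$ is an invariant layer.

Thus the overlap tends to zero whenever $k=o(\log^2n)$. For $k=1$, training takes the expected overlap from $F_0+o(1)$ at Gaussian initialization to $\Theta(n^{-1/4}(\log n)^{-3/8})$, and the layer is also extremal in Theorem 3.7.

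### 4.2 A Vanishing Update Suffices

Let $W=W_0+\sqrt{\theta/(2L)}\,gh^\top$, where $\theta>0$ is fixed and $W_0$ is an independent matrix of standard normals. The update has relative Frobenius norm $O(L^{-1/2})$.

Since $\|W_0\|_{\rm op}=O_P(\sqrt n)$, we have $a_1\to\theta$ and $\sum_{k\ge2}a_k^2\to0$ in probability. The overlap therefore stays away from zero if $\theta<1$ and tends to zero if $\theta\ge1$.

## 5. Discussion & Future Work

For invariant layers, Gaussian initialization already has the largest possible asymptotic overlap. Training can only maintain or lower it, and the singular values decide which. For low-rank layers, the topological pruning rule of Balwani and Krzyston, which keeps the MST explicitly, is almost disjoint from magnitude pruning at the critical ratio.

Our results concern square layers and the first round of pruning, since a mask breaks the symmetry. They are asymptotic, and they address neither accuracy nor the numerical value of neural persistence. Proposition 3.1 does not cover Adam or layers adjacent to coordinatewise activations. Whether a similar criterion holds in those settings is open.

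## A. Proofs

### A.1 Preliminaries

After conditioning on the spectrum and rescaling, we may assume
$$W=nU\operatorname{diag}(\sqrt{\lambda_k})V^\top,$$
with $\lambda$ deterministic and $U,V$ independent Haar orthogonal matrices.

Let $r(x)=(\sum_k\lambda_kx_k^2)^{1/2}$ and $R=r(g)$. The *type* of a vertex is the corresponding row of $\sqrt nU$ or $\sqrt nV$, and its *radius* $R_v$ is the value of $r$ at its type. Put
$$\xi(x)=L(r(x)^2-1)=\tfrac12\sum_ka_k(x_k^2-1),$$
so that $\xi(g)$ has mean $0$ and variance $\|a\|^2/2$.

The *Gaussian model* has independent types $g_i,h_j\sim\nu$ and weights $Y_{ij}=\langle Dg_i,h_j\rangle/\sqrt{2L}$. Given $g_i$, the weight $Y_{ij}$ has law $N(0,r(g_i)^2)$. At threshold $t$, a vertex of radius $y$ therefore has mean degree
$$d(y)=n\Psi(t/y).$$

Set $\varepsilon=n^{-1/3}$. A probability is *negligible* if it is $O(n^{-m})$ for every $m$. We use the following standard tail facts.

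- $\Psi(y)\sim\sqrt{2/\pi}\,y^{-1}e^{-y^2/2}$. In particular, $n\Psi(b)\asymp1$ implies $b^2=2L-\log L+O(1)$.
- $e^{y^2/2}\Psi(y)$ decreases and $ye^{y^2/2}\Psi(y)$ increases.
- $\mathbb P(|\gamma\gamma'|>y)\asymp y^{-1/2}e^{-y}$ for $y\ge1$.

We also use two published inequalities.

- **Carbery and Wright (2001).** A nonzero polynomial $p$ of degree at most two satisfies $\mathbb P(|p(g)|\le u\|p(g)\|_2)\le C\sqrt u$, with $C$ absolute.
- **S-inequality (Latała and Oleszkiewicz, 1999).** If $A$ is closed, convex and symmetric with $\nu(A^c)=\Psi(z)$, then $\nu((sA)^c)\le\Psi(sz)$ for all $s\ge1$.

**Lemma A.1.** *On any set of vertices of fixed size, $W$ and $Y$ can be coupled so that all weights and radii differ by at most $\varepsilon$, except with negligible probability, uniformly in $\lambda$.*

*Proof.* Let $\Gamma,\Gamma'$ be the $k\times n$ matrices with rows $g_i$ and $h_j$. Put $A=(\Gamma\Gamma^\top/n)^{-1/2}$ and define $A'$ likewise. Then $A\Gamma$ has the law of $k$ rows of $\sqrt nU$, so the $k\times k$ block of $W$ can be taken to be $AYA'$.

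Except with negligible probability, $A$ and $A'$ are within $O(L/\sqrt n)$ of the identity, the Gaussian radii are at most $L$, and $|Y_{ij}|\le L^2$. The claim follows, using for the radii that $r$ is a seminorm. ∎

**Lemma A.2.** *Given $U$, and except with negligible probability, the degree of row $i$ in $G_t(W)$ lies between two variables with laws $\operatorname{Bin}(n,\Psi((1\pm\varepsilon)t/R_i))$. The same holds for columns given $V$.*

*Proof.* Given $U$, the row has the law of $R_i\sqrt n\,h/|h|$. The event $\big||h|/\sqrt n-1\big|>\varepsilon$ is negligible. ∎

**Lemma A.3.** *If $\mathbb P(R>\rho)=\Psi(z)$, then $\rho\ge c(1-\Psi(z))$, and for every $b>0$,*
$$\mathbb P(|Y_{11}|>b\rho)\le\Psi(b)+\mathbb P(|\gamma\gamma'|>bz).$$

*Proof.* The first claim is Carbery–Wright for $R^2$, since $\|R^2\|_2\ge1$. For the second, write $Y_{11}=R\gamma$. On the event $|\gamma|\le b$, apply the S-inequality to $\{r\le\rho\}$ with $s=b/|\gamma|$. ∎

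For Theorem 3.3 it suffices to treat an arbitrary sequence of spectra. After passing to a subsequence, one of the following holds:

- **(R)** $a_1\le1-\omega$ and $\|a\|\le1/\omega$ for a fixed $\omega>0$.
- **(C1)** $\|a\|\to\infty$.
- **(C2)** $\|a\|$ is bounded and $\liminf a_1\ge1$.

### A.2 Theorem 3.3 in Case (R)

Constants in this subsection may depend on $\omega$.

**Step 1: the threshold.** Let
$$Z=\mathbb Ee^{\xi(g)}=\prod_ke^{-a_k/2}(1-a_k)^{-1/2},$$
so that $\mu=2e^\xi/Z$. The same product formula gives $\mathbb Ee^{(1+\omega)\xi(g)}\le C$, and so $1\le Z\le C$.

Call $t=t_n$ *admissible* if $n\Psi(t)Z\to2$. Then $t^2=2L-\log L+O(1)$. For $y\ge1$ and large $n$,
$$\frac{\Psi(t/y)}{\Psi(t)}\le ye^{t^2(1-y^{-2})/2}\le e^{(t^2+1)(y^2-1)/2}\le e^{L(y^2-1)}.$$
Together with the asymptotics of $\Psi$, this gives
$$d(r(x))\le3\max(1,e^{\xi(x)}),\qquad d(r(x))-\mu(x)\to0\ \text{ uniformly for bounded }\xi(x).\tag{2}$$
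By uniform integrability, for $M>1$,
$$\mathbb E\,d(R)\to2,\qquad\mathbb E[d(R);\,\xi(g)>M-1]\le Ce^{-\omega M}.\tag{3}$$

**Step 2: types along a tree.** Attach independent vectors $z_v\sim\nu$ to the vertices of the rooted tree in which every vertex has infinitely many children. Write $v^{(j)}$ for the $j$th ancestor of $v$. The types of $T$ can be realized as
$$x_v=\sum_{j\ge0}D^jz_{v^{(j)}}.$$

Define a second family of types, starting from $y_\emptyset=z_\emptyset$. If the parent of $v$ has type $y$, let $e=Dy/|Dy|$. Draw a fresh standard normal $\zeta_v$ conditioned to exceed $t/r(y)$, and set
$$y_v=\beta_vDy+z_v,\qquad\beta_v=\frac{\zeta_v-\langle z_v,e\rangle}{\sqrt{2L}\,r(y)}.$$
Up to sign, $y_v$ has law $\nu$ conditioned on being adjacent to $y$ in $G_t(Y)$. The signs of types do not affect the graph.

We claim that, for fixed distinct $v,w$ whose depths have the same parity,
$$\beta_v=1+o_P(1),\qquad\xi(y_v)=\xi(x_v)+o_P(1)=O_P(1),\qquad\langle Dy_v,Dy_w\rangle=O_P(1).\tag{4}$$
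The basic estimate is that $\langle z_v,D^mz_w\rangle=O_P(1)$ in two cases:

- If $v\ne w$ and $m\ge2$, it is centered with variance $\sum_ka_k^m\le\|a\|^2$.
- If $v=w$ and $m\ge4$, it is nonnegative with mean $\sum_ka_k^{m/2}\le\|a\|^2$.

Now induct on depth. If the parent has $\xi(y)=O_P(1)$, then $r(y)\to1$ in probability and $\zeta_v=t/r(y)+O_P(1)$. Hence $\beta_v=1+o_P(1)$, and
$$y_v=z_v+\sum_{j\ge1}(1+o_P(1))D^jz_{v^{(j)}}.$$
Expand $\xi(y_v)=|Dy_v|^2/2-L$. The result is $\xi(z_v)$ plus finitely many terms covered by the basic estimate. Their coefficients are within $o_P(1)$ of those for $x_v$, which proves the second claim. In $\langle Dy_v,Dy_w\rangle$, a repeated $z$ comes from a common ancestor and carries a power $m\ge2+\operatorname{dist}(v,w)\ge4$. This proves the third.

Let $T'$ be the tree with types $y_v$ and $\operatorname{Poisson}(d(r(y_v)))$ offspring. By (2) and (4), $\mathbb P(|T'|=k)-\mathbb P(|T|=k)\to0$ for each fixed $k$.

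**Step 3: the Gaussian model.** Explore the component of a vertex in $G_t(Y)$ breadth first, revealing types as vertices are found. Stop once more than $k$ vertices have been found.

Suppose the exploration has so far agreed with $T'$, and the next vertex has type $y$. Let $A$ be the set of types adjacent to $y$. Let $B$ be the set of types adjacent to some previously processed vertex on the same side. Both sets have measure $O_P(1/n)$.

The $n-O(1)$ undiscovered vertices on the other side have independent types with law $\nu(\cdot\mid B^c)$. By the binomial–Poisson coupling, those in $A$ form a point process within total variation distance
$$O_P(1/n)+n\nu(A\cap B)$$
of a Poisson process with intensity $n\nu|_A$. Up to signs, the latter is the offspring process of $T'$.

If $y'$ is a previously processed type on the side of $y$, and $y_v$ is a child of $y$, then (4) gives
$$\frac{\langle Dy',y_v\rangle}{\sqrt{2L}}=\frac{\beta_v\langle Dy',Dy\rangle}{\sqrt{2L}}+\frac{\langle Dy',z_v\rangle}{\sqrt{2L}}=O_P(1).$$
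Since $t\to\infty$, we get $n\nu(A\cap B)=d(r(y))\,\nu(B\mid A)=o_P(1)$. The coupling therefore succeeds with probability $1-o(1)$. By (1), for every admissible $t$,
$$\mathbb E\operatorname{rk}G_t(Y)=2nF(a)+o(n).\tag{5}$$

**Step 4: transfer to $W$.** Fix $M>1$ and an admissible $t$. In either model, and for $s\in[-1,2]$, let $G(s)$ consist of the edges whose magnitude exceeds $t-sn^{-1/4}$ and whose endpoints both have radius at most $\sqrt{1+M/L}+sn^{-1/4}$. These graphs increase with $s$, and all these thresholds are admissible.

Put $\delta=n^{-1/12}$. By Lemma A.1, on any vertex set of fixed size and except with negligible probability,
$$G^Y(s-\delta)\subseteq G^W(s)\subseteq G^Y(s+\delta),\qquad 0\le s\le1.\tag{6}$$

Let $N_{k,j}$ count the pairs $(S,S')$ in which $S$ is a connected set of $k$ vertices and $S'$ is a set of $j$ neighbors of $S$ outside $S$. This count increases with the graph, and $N_{2,0}$ is the number of edges. The Bonferroni inequalities give
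$$\Big|\#\{\text{components of size }k\}-\sum_{j<j_0}(-1)^jN_{k,j}\Big|\le N_{k,j_0}.\tag{7}$$

Let $K=3e^{M+1}$. Removing leaves one at a time and using (2), a given tree with $m$ edges lies in $G^Y(2)$ with probability at most $(K/n)^m$. Hence
$$\mathbb EN_{k,j}(G^Y(s))\le C_{k,M}\,n\,\frac{(kK)^j}{j!},\qquad\operatorname{Var}N_{k,j}(G^Y(s))=O(n).\tag{8}$$
For the variance, vertex-disjoint pairs are independent, while two intersecting pairs span a connected set of bounded size.

The function $f(s)=\mathbb EN_{k,j}(G^Y(s))/n$ is bounded and increasing, so
$$\int_0^1[f(s+\delta)-f(s-\delta)]\,ds=O(\delta).$$
Given $k_0\ge2$ and $j_0$, we can therefore choose $s=s_n\in[0,1]$ at which the integrand is $o(1)$ for all $k\le k_0$ and $j\le j_0$.

By (6) and (8), $N_{k,j}(G^W(s))/n$ has mean at least $f(s-\delta)-o(1)$ and second moment at most $f(s+\delta)^2+o(1)$. It thus equals $f(s)+o(1)$ in mean square.

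There are at most $2n/k_0$ components of size greater than $k_0$. Taking $j_0$ large in terms of $k_0$ and $M$, (7) and (8) give
$$\mathbb E\big|\operatorname{rk}G^W(s)-\mathbb E\operatorname{rk}G^Y(s)\big|\le Cn/k_0+o(n).$$

Let $t'=t-sn^{-1/4}$. By (3) and Lemma A.1, the set $G_{t'}\setminus G(s)$ has expected size at most $Cne^{-\omega M}$ in both models. Combine this with (3), (5) and the estimate for $N_{2,0}$. The graph $G_{t'}(W)$ then has $2n$ edges and rank $2nF(a)$, each up to an expected absolute error of
$$Cn(e^{-\omega M}+1/k_0)+o(n).$$
This graph and the top $\alpha$ edges are nested, so their ranks differ by at most $\big||G_{t'}(W)|-\alpha\big|$. Let $n\to\infty$ and then $k_0,M\to\infty$. ∎

### A.3 Theorem 3.3 in Cases (C1) and (C2)

Here $H\to0$, so $F\to0$ by Theorem 3.4, whose proof is independent of this one. We show that $\mathbb EX\to0$.

Fix $\delta\in(0,1/2)$. Define $\rho$ and $b$ by $\mathbb P(R>\rho)=\delta=n\Psi(b)$, and take $t=b\rho$. Lemma A.3 and Markov's inequality give $c\le\rho\le\delta^{-1/2}$.

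For fixed $B$, the quantity $\min(d(y),B)$ changes by $o(1)$, uniformly in $y$, when $y$ changes by $O(\varepsilon)$ or $t$ changes by a factor $1+O(\varepsilon)$. Indeed, for $y\le\rho/2$ both values are $o(1)$, and otherwise $d$ changes by a factor $1+O(L\varepsilon)$. This absorbs the errors of Lemmas A.1 and A.2 below.

A vertex is non-isolated in $G_t(W)$ with probability at most
$$\mathbb E\min(d(R),1)+o(1)\le2\delta+o(1).$$
Since $\delta$ is arbitrary, it suffices to show that $|G_t(W)|\ge\alpha$ with probability tending to one. We first prove
$$\lim_{B\to\infty}\liminf_{n\to\infty}\mathbb E\min(d(R),B)=\infty.\tag{9}$$

*Case (C1).* We have $d(R)\ge B$ once $R\ge\rho(1+C_{B,\delta}/L)$. The event $\rho<R<\rho(1+C_{B,\delta}/L)$ confines $\xi(g)$ to an interval of bounded length. By Carbery–Wright it has probability $O(\|a\|^{-1/2})=o(1)$. The inner limit in (9) is thus at least $\delta B$.

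*Case (C2).* Chebyshev's inequality shows that $\xi_*=L(\rho^2-1)$ is bounded. For bounded $\xi(g)$ we have $d(R)=(1+o(1))\delta e^{\xi(g)-\xi_*}$. Write $\xi(g)=a_1\gamma^2/2+\xi'$, where $\xi'$ is independent of $\gamma$ and exceeds $-C$ with probability at least $1/2$. The inner limit is then at least $\frac12\mathbb E\min(c'e^{\gamma^2/2},B)$, with $c'>0$ independent of $B$. This diverges with $B$, proving (9).

Now fix $A>1$, and choose $B>A$ so that the inner limit in (9) is at least $A+6$. Let
$$m_i=\min\{B,\ n\Psi((1+\varepsilon)t/R_i)\}.$$
Lemma A.1 for two rows shows that $n^{-1}\sum_im_i-\mathbb E\min(d(R),B)\to0$ in mean square. So $\sum_{i:m_i\ge A}m_i\ge5n$ with probability $1-o(1)$.

For the rows with $m_i\ge A$, Lemma A.2 gives
$$\mathbb E[(m_i-\deg i)_+\mid U]\le\sqrt{m_i}+o(1)\le2m_i/\sqrt A.$$
By Markov's inequality, $|G_t(W)|\ge5n/2$ with probability at least $1-4/\sqrt A-o(1)$. Let $A\to\infty$. ∎

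### A.4 Theorem 3.4

Assume $a_1<1$, since the other case is immediate. Let $\ell=\mu(g)/2$. Gaussian integration gives $\mathbb E\ell=1$ and $\mathbb E\sqrt\ell=H$, so $H$ is a Hellinger affinity.

The root has a child with probability $\mathbb E(1-e^{-2\ell})$, and $F$ lies between half of this probability and all of it. Therefore
$$\tfrac12(1-e^{-2})\,\mathbb E\min(1,\ell)\le F\le\mathbb E\sqrt{2\ell}=\sqrt2H.$$
By Cauchy–Schwarz, $H^2\le\mathbb E\min(1,\ell)\,\mathbb E\max(1,\ell)\le2\,\mathbb E\min(1,\ell)$. This gives $F\ge H^2/5$.

**A variational formula.** The children of a vertex of type $x$ form a Poisson process with intensity $\kappa(x,y)\nu(dy)$, where
$$\kappa(x,y)=2e^{\langle Dx,y\rangle}\prod_k\sqrt{1-a_k}.$$
This kernel is symmetric and positive. Let $\mathcal K$ be its integral operator, so that $\mathcal K1=\mu$. All integrals below are against $\nu$.

Let $p(x)$ be the survival probability from type $x$, and put $q=1-p$. Then $q=e^{-\mathcal Kp}>0$.

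The density of a finite labelled tree with types $x_v$ is proportional to $\prod_ve^{-\mu(x_v)}\prod_{uv}\kappa(x_u,x_v)$, which does not depend on the choice of root. Given $|T|=k$, the root therefore has mean degree $2(1-1/k)$. Poisson thinning also gives $\mathbb E[\deg(\text{root});|T|<\infty]=\int q\,\mathcal Kq$. Hence
$$1-F=\int q-\tfrac12\int q\,\mathcal Kq.\tag{10}$$
If $p=0$ almost everywhere, (10) would give $F=1$, which is impossible because the root may be childless. Since $\kappa>0$, it follows that $p>0$ everywhere.

Put $\varphi(u)=(1-u)(1-\log(1-u))$. For $f:\mathbb R^n\to[0,1)$, define
$$I(f)=\int\varphi(f)+\tfrac12\int f\,\mathcal Kf-1.$$
Using $-\log q=\mathcal Kp$ and $\int\mu=2$, equation (10) reads $1-F=I(p)$.

We claim that $I(f)\le I(p)$ for every $f$. The inequality
$$2f(x)f(y)\le f(x)^2\frac{p(y)}{p(x)}+f(y)^2\frac{p(x)}{p(y)}$$
gives $I(f)\le\int[\varphi(f)+wf^2/2]-1$, where $w=\mathcal Kp/p=-\log(1-p)/p$. Equality holds at $f=p$. The derivative of $\varphi(u)+wu^2/2$ is $\log(1-u)+wu$, which is strictly concave and vanishes at $0$ and at $p$. So the integrand is largest at $u=p$, proving the claim.

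**The upper bound.** The constant function $p_0$ has $I(p_0)=1-F_0$. Let $\Delta=\int|\mu-2|\le4$, and take
$$f=p_0+u\operatorname{sgn}(\mu-2),\qquad u=\Delta/40.$$
We have $\varphi'(p_0)=-2p_0$, and $\varphi''\ge-10$ on $[0,0.9]$. Thus
$$F_0-F\ge I(f)-I(p_0)\ge p_0u\Delta-6u^2\ge\Delta^2/64.$$
Finally, $\Delta=2\,\mathbb E|\ell-1|\ge2\,\mathbb E(\sqrt\ell-1)^2=4(1-H)$.

**The limit.** If $H\to1$, then $\|a\|\to0$. The expansion in Step 2 of A.2 gives $\xi(x_v)\to0$ in probability for each fixed $v$, and $Z\to1$. The offspring numbers therefore converge to independent $\operatorname{Poisson}(2)$ variables. For that process, (10) gives $F=F_0$. ∎

### A.5 Theorem 3.6

Define $b$ by $n\Psi(b)=1$. Suppose $n\,\mathbb P(|\gamma\gamma'|>\tau)$ equals a positive constant, so that $\tau=L-\frac12\log L+O(1)$. Then $z=\tau/b$ satisfies
$$z^2=\tfrac12L-\tfrac14\log L+O(1),\qquad\Psi(z)\asymp n^{-1/4}L^{-3/8}.\tag{11}$$

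**Lower bound.** Take the constant to be $1/10$. Choose $\rho$ with $\mathbb P(R>\rho)=\Psi(z)$, and let $t=b\rho+\varepsilon$. Lemmas A.1 and A.3 give $\rho\ge c$ and $\mathbb E|G_t(W)|\le1.1n+o(1)$. Hence
$$\mathbb P(|G_t(W)|>\alpha)\le0.55+o(1).$$

Consider the probabilities $\mathbb P(R>\rho-2l\varepsilon)$ for $0\le l\le\lceil L^2\rceil$. They increase and lie in $[1/n,1]$, so some consecutive ratio is at most $e^{1/L}$. Thus there is a $y=\rho-O(L^2\varepsilon)$ with
$$\Psi(z)\le\mathbb P(R>y+\varepsilon)\le\mathbb P(R>y-\varepsilon)\le e^{1/L}\,\mathbb P(R>y+\varepsilon).$$
By Lemma A.1 for two rows and Chebyshev's inequality, at least $m=\lfloor n\Psi(z)/2\rfloor$ rows have radius above $y$, with probability $1-o(1)$.

Let $\chi$ be the fraction of the first $m$ such rows that are non-isolated in $G_t(W)$, with $\chi=0$ if there are fewer than $m$. Since $n\Psi((1+\varepsilon)t/y)\to1$, Lemma A.2 gives $\mathbb E\chi\ge1-e^{-1}-o(1)$.

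When $|G_t(W)|\le\alpha$, pruning keeps all of $G_t(W)$, so $\alpha X\ge m\chi$. As $\chi\le1$,
$$\mathbb EX\ge\frac m\alpha\big(1-e^{-1}-0.55-o(1)\big)\ge c\,\Psi(z).$$
All these estimates are uniform in the spectrum.

**Upper bound.** A rank-one invariant layer is a scalar multiple of $Y_{ij}=\gamma_i\gamma'_j$ with independent standard normal factors. Take the constant defining $\tau$ to be $3$.

Count only those edges of $G_\tau(Y)$ whose two factors have magnitude at most $1.1\sqrt L$. For large $n$, an omitted edge has $\gamma_i^2+\gamma_j'^2\ge2.03L$, an event of probability $n^{-1.015}$. The count therefore has mean $(3-o(1))n$. Only edges sharing a vertex are dependent, so its variance is at most
$$3n+2n^3\cdot\frac3n\cdot\Psi\Big(\frac{\tau}{1.1\sqrt L}\Big)=O(n^{1.6}).$$
Hence $G_\tau(Y)$ contains the top $\alpha$ edges except with probability $O(n^{-0.4})$.

A vertex is non-isolated in $G_\tau(Y)$ with probability at most
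$$\mathbb E\min\{1,n\Psi(\tau/|\gamma|)\}\le\Psi(z)+\int_0^ze^{b^2/2-\psi(x)}\,dx,\qquad\psi(x)=\frac{x^2+\tau^2/x^2}{2}.$$
The function $\psi$ is convex, with $\psi(z)=(z^2+b^2)/2$ and $\psi'(z)=z-b^2/z\sim-3z$. The integral is therefore $O(e^{-z^2/2}/z)=O(\Psi(z))$. So $\mathbb EX=O(\Psi(z)+n^{-0.4})$, and (11) completes the proof. ∎

### A.6 Theorem 3.7

**Lower bound.** Fix $z'>z$ and $\beta\in(z/z',1)$. Put $b=\beta\sqrt{2L}$, choose $\rho$ with $\mathbb P(R>\rho)=\Psi(z')$, and let $t=b\rho+\varepsilon$. By Lemmas A.1 and A.3,
$$\mathbb E|G_t(W)|/n^2=O\big(n^{-\beta^2}+e^{-\beta z'\sqrt{2L}}\big)=o(1/\eta).$$
So pruning keeps all of $G_t(W)$ with probability $1-o(1)$.

Each vertex has radius at least $\rho-\varepsilon$ with probability at least $\Psi(z')-o(1)$. By Lemma A.2, the degree of such a vertex dominates a binomial variable of mean $n^{1-\beta^2-o(1)}\to\infty$, up to a negligible event. Equation (1) now gives $\mathbb EX_\eta\ge\Psi(z')-o(1)$, uniformly in the spectrum.

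**Upper bound.** Take $Y_{ij}=\gamma_i\gamma'_j$, fix $0<z'<z$, and let $t=z'\sqrt{2L}$. With probability $1-o(1)$, at least $n\Psi(\sqrt t)/2$ factors on each side exceed $\sqrt t$ in magnitude. In that case
$$|G_t(Y)|\ge n^2e^{-(1+o(1))t}\ge n^2/\eta,$$
so every retained edge lies in $G_t(Y)$.

With probability $1-o(1)$, all factors have magnitude at most $\sqrt{2L}$. Every non-isolated vertex then has a factor of magnitude above $z'$. Hence $\mathbb EX_\eta\le\Psi(z')+o(1)$.

Letting $z'\to z$ in both bounds proves the theorem. ∎
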